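\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\real}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\kth}{\kappa_{\mathrm{th}}}
\allowdisplaybreaks

\title{The price of threshold triggering in the stabilization of\\ disturbed scalar systems over digital channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the worst-case error of an event-triggered loop can be made with packets of $g$ bits, and whether a threshold is the right trigger for this purpose. The plant is scalar, with unstable pole $A$, bounded disturbance, and small initial uncertainty. Packets are sent one at a time, suffer an unknown delay of at most $\gamma$, and are acknowledged instantly. The delay imposes a floor on the ultimate error. For $A\gamma\le\ln2$, a threshold and one bit attain the floor. For $A\gamma>\ln2$, no finite packet does. In this regime we compute exactly the best ultimate bound for triggers whose thresholds are known to the controller. It exceeds the floor by order $2^{-g}$. Over all causal triggers, the excess is instead \emph{doubly exponentially} small in $g$, and we determine it asymptotically, including the leading constant.
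\end{abstract}

\section{Introduction}

Data-rate theorems quantify the communication needed to stabilize an unstable plant~\cite{TM,NE}. With event-triggered transmissions, part of this communication is carried by the transmission times and by silence~\cite{KB,PHL}. An unknown delay degrades the timing information, and the resulting rate requirements are studied in~\cite{value,Ling,LBA}.

The closest work to ours is that of Khojasteh, Hedayatpour, Cort\'es, and Franceschetti~\cite{source,journal}. They consider a scalar plant with pole $A>0$, disturbance bound $M$, and delay bound $\gamma$. Their sensor transmits a sign and a quantized time stamp when the estimation error reaches a threshold $J$. Write $a=e^{A\gamma}$. Every $J>\frac MA(a-1)$ can be sustained with large enough packets~\cite[Theorem 1]{source}, and the error then stays below $aJ+\frac MA(a-1)$~\cite[Lemma 1]{journal}. As the packet size $g$ grows, this guarantee approaches
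\[
\kappa_\infty=\frac MA(a^2-1)
\]
with an excess of order $2^{-g}$. The necessary conditions in~\cite{journal} concern this same trigger. In several stochastic problems the restriction to thresholds costs nothing. They are optimal for scalar Gauss--Markov sources~\cite{LM}, for the Wiener process under random delay~\cite{SPU}, and, together with a one-bit sign code, for the Wiener process under a rate constraint~\cite{GK}.

To our knowledge, it has not been asked whether thresholds are also optimal in the worst-case model of~\cite{source}. We show that the answer changes at $A\gamma=\ln2$. No scheme has an ultimate bound below $\kappa_\infty$, and for $A\gamma\le\ln2$ a threshold with one bit attains it. Now let $A\gamma>\ln2$, let packets take $m=2^g$ values, and let the initial error be at most $\frac MA(a-1)$. With thresholds known to the controller, even asymmetric, time-varying, and adaptive ones, the least excess over $\kappa_\infty$ is exactly
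\[
\frac MA\,\frac{a(a-1)(a-2)}{m+1-a}
\]
for $m>a-1$ (Theorem~\ref{thm:th}). Over all causal triggers, it is
\[
(1+o(1))\,\frac MA\,\frac{a(a-1)}2\Big(\frac{a-2}{a-1}\Big)^{m/2}
\]
as $g\to\infty$, and also as $A\gamma\downarrow\ln2$ with $g\ge2$ fixed (Theorem~\ref{thm:main}). At a fixed delay bound, an excess $\epsilon$ therefore costs $\log\log(1/\epsilon)+O(1)$ bits per packet, whereas thresholds need $\log(1/\epsilon)+O(1)$. For the specification of~\cite{source,journal}, in which the initial error may be as large as $J$, we also determine the least alphabet size to within four symbols (Theorem~\ref{thm:alph}).

In our design, the sensor quantizes the state and uses the quantization cell to choose its thresholds. The cell is revealed only when a packet arrives, so silence tells the controller that the state lies in a union of intervals. The cell lengths grow geometrically, as in logarithmic quantizers~\cite{EM}. Our converse for thresholds refines the volume argument behind data-rate theorems~\cite{TM,NE}. The general converse rests on a geometric lemma about Lipschitz curves.

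\subsubsection*{Notation}
We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $r_+=\max\{r,0\}$. For $X\subset\real$, $|X|$ is its outer Lebesgue measure and $\diam X$ its diameter, with $\diam\emptyset=0$.

\section{Problem formulation}

As in~\cite{source}, the plant is
\begin{equation}
\dot x=Ax+Bu+w,\qquad |w(t)|\le M,\quad |x(0)|\le L,
\end{equation}
with $A,M>0$, $B\neq0$, and $w$ measurable. The sensor observes $x$ exactly. Packet $k$ carries one of $m\ge2$ symbols, is sent at $t_s^k$, and is received at some $t_c^k\in[t_s^k,t_s^k+\gamma]$, where $\gamma>0$. As in~\cite{source,journal}, clocks are synchronized, the sensor learns of each reception instantly, and $t_s^{k+1}\ge t_c^k$. We put $t_c^0=0$. A \emph{run} is a realization of $x(0)$, $w$, and the delays. The \emph{record} is the list of reception times and received symbols.

A \emph{scheme} consists of a controller and a sensor rule. The controller computes $u(t)$ and an estimate $\hat x(t)$ from $t$ and the current record. The sensor rule may be any deterministic causal rule. That is, given the record of the first $k$ packets, the path of $x$ on $[0,t]$ determines whether $t_s^{k+1}\le t$ and, if so, the time and symbol of that packet. Only finitely many packets may be sent in a bounded time.

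A \emph{threshold scheme} is one in which
\[
t_s^{k+1}=\inf\{t\ge t_c^k:\ x(t)\notin I(h,t)\},
\]
where $h$ is the record of the first $k$ packets and $I(h,t)$ is an interval, possibly empty or unbounded. The choice of symbols is unrestricted. This class contains the trigger $|x-\hat x|=J$ of~\cite{source} with any quantizer.

Let $z=x-\hat x$. A scheme has \emph{ultimate bound} $\kappa$ if there is $T_0$ such that $|z(t)|\le\kappa$ for all $t\ge T_0$ in every run. Let $\kappa^*(m)$ and $\kth(m)$ be the infima of the ultimate bounds over all schemes and over threshold schemes, respectively. In these definitions we fix $L\le\frac MA(a-1)$. This plays the role of the assumption $|z(0)|<J$ in~\cite{source}. The lower bounds in Theorems~\ref{thm:th} and~\ref{thm:main} hold for every $L\ge0$.

From now on we rescale so that $A=M=1$. Errors are then measured in units of $M/A$, and $a=e^\gamma$. Both parties can compute the response of the plant to $u$. Subtracting it from $x$ leaves a process $\xi$ with $\dot\xi=\xi+w$. Estimating $x$ is equivalent to estimating $\xi$, whatever control law is used. The next result shows that the same infima govern the state itself.

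\begin{proposition}
In either class of schemes, the infimum of the ultimate bounds on $|x|$ equals that on $|z|$.
\end{proposition}
\begin{proof}
A bound on $|x|$ is a bound on $|z|$ for $\hat x=0$. Conversely, let $\kappa$ be an ultimate bound on $|z|$ and let $\beta>0$. On $[j\beta,(j+1)\beta)$, apply the constant input that would steer $\hat x(j\beta)$ to zero without disturbance. The undisturbed trajectory from $x(j\beta)$ is monotone and ends at $e^\beta z(j\beta)$. The disturbance adds at most $e^\beta-1$. Hence eventually $|x|\le e^\beta\kappa+2(e^\beta-1)$. Let $\beta\downarrow0$.
\end{proof}

We put $s=1-1/a$ and associate with each $\kappa$ the numbers $J$ and $\varepsilon$ defined by
\begin{equation}\label{eq:par}
\kappa=aJ+a-1=a^2-1+a^2\varepsilon,\qquad \varepsilon=J/a-s .
\end{equation}
For $a>2$ and $\varepsilon\ge0$ we have $J\ge a-1>1$, and we set
\[
\rho=\frac{a-2}{a-1},\qquad \lambda=\frac J{J-1}\le\frac1\rho .
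\]

Given a starting time $t_0$ and a center $\xi_0$, we use the coordinates
\begin{equation}\label{eq:coord}
\sigma=1-e^{-(t-t_0)}\in[0,1),\qquad y=(1-\sigma)\xi(t)-\xi_0 .
\end{equation}
Then $dy/d\sigma=w$, so the possible trajectories are exactly the $1$-Lipschitz functions of $\sigma$. We call them \emph{paths}. A length $\ell$ in $\xi$ becomes $\ell(1-\sigma)$ in $y$. A packet sent at $\sigma$ arrives by the deadline
\[
d(\sigma)=\sigma+s(1-\sigma),\qquad 1-d(\sigma)=(1-\sigma)/a .
\]

\section{Control Design}

We specify a sensor rule by sets $C_1,\dots,C_m$ in the $(\sigma,y)$ plane, one for each symbol. Let $U(\sigma)$ be the set of values at $\sigma$ of the paths that start in $[-J,J]$ and do not meet $\bigcup_iC_i$ before $\sigma$.

\begin{lemma}\label{lem:design}
Let $\varepsilon\ge0$ and $L\le J$. Let $C_1,\dots,C_m$ be closed in $[0,1)\times\real$, and suppose that
\begin{equation}\label{eq:a}
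\diam U(\sigma)\le2J(1-\sigma)
\end{equation}
for all $\sigma$. Suppose also that any two points $(\sigma_1,y_1)$, $(\sigma_2,y_2)$ of the same $C_i$ with $\sigma_1\le\sigma_2\le d(\sigma_1)$ satisfy
\begin{equation}\label{eq:b}
|y_1-y_2|\le\sigma_2-\sigma_1+2\varepsilon(1-\sigma_1).
\end{equation}
Then some scheme ensures $|z(t)|\le\kappa$ for all $t\ge0$. If \eqref{eq:b} is assumed only for $\sigma_2<d(\sigma_1)$, the same holds for delays in $[0,\gamma)$.
\end{lemma}
\begin{proof}
The scheme works in rounds. A round starts at a time $t_0$ when both parties know a center $\xi_0$ with $|\xi(t_0)-\xi_0|\le J$. In the coordinates~\eqref{eq:coord}, the sensor transmits when the path first meets $\bigcup_iC_i$, and sends the index of a set that is met. If the packet arrives at $\sigma_c$, the round ends at $\sigma=\max\{\sigma_c,s\}$.

Consider two runs with the same symbol and the same $\sigma_c$, which transmit at $(\sigma_1,y_1)$ and $(\sigma_2,y_2)$ with $\sigma_1\le\sigma_2$. Then $\sigma_2\le\sigma\le d(\sigma_1)$, and $\sigma_2<d(\sigma_1)$ if delays are below $\gamma$. By~\eqref{eq:b}, their values at $\sigma$ differ by at most
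\begin{align*}
&|y_1-y_2|+2\sigma-\sigma_1-\sigma_2\\
&\qquad\le2(1+\varepsilon)(1-\sigma_1)-2(1-\sigma)\le2J(1-\sigma),
\end{align*}
because $1-\sigma_1\le a(1-\sigma)$. So the next round can start at $\sigma$, centered at the midpoint of the compatible states.

In the first $\gamma$ time units of a round, the controller knows $\xi(t_0)$ to within $J$. At a later time $t$ of the round no packet has arrived, so none was sent before $t-\gamma$. By~\eqref{eq:a}, the controller then knows $\xi(t-\gamma)$ to within $J$. In both cases, propagating the estimate gives an error of at most $aJ+a-1=\kappa$.
\end{proof}

Each round lasts at least $\gamma$ and contains at most one packet. This excludes Zeno behavior, and the average transmission rate is at most $(\log m)/\gamma$.

Our first design uses thresholds. A \emph{ray} is a line segment of slope $\pm1$ in the $(\sigma,y)$ plane.

\begin{proposition}\label{prop:th}
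If $a\le2$, a threshold scheme with two symbols has ultimate bound $a^2-1$. If $2<a<m+1$, then $\kth(m)\le aJ+a-1$ with
\begin{equation}\label{eq:Jth}
J=\frac{(a-1)(m-1)}{m+1-a}.
\end{equation}
\end{proposition}
\begin{proof}
For $a\le2$, take $\varepsilon=0$ and $J=a-1\le1$. The two lines $y=\pm J(1-\sigma)$ satisfy \eqref{eq:a} and~\eqref{eq:b}. They describe a constant threshold with a sign bit.

For $a>2$, \eqref{eq:Jth} is equivalent to $m\varepsilon=s(J-1)$. Period $k\ge0$ starts at $\sigma=1-a^{-k}$ with an interval of length $2Ja^{-k}$, the first being $[-J,J]$. At that instant, cut one segment of length $2\varepsilon a^{-k}$ from its left end, and $m-1$ such segments from its right end. The ends of the remainder move inward along rays until the period ends, $sa^{-k}$ later. The remaining length is $2(J-m\varepsilon-s)a^{-k}=2Ja^{-k-1}$, as the next period requires. The length between the rays is affine in $\sigma$ and obeys \eqref{eq:a} at both ends of the period, so \eqref{eq:a} holds throughout.

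Give the $m$ segments of a period distinct symbols, and give each ray the symbol of the segment from which it starts. The left symbol never changes. The order of the right symbols is reversed in each period. Thus each ray ends on a segment of its own symbol.

Take two points with the same symbol and $\sigma_1\le\sigma_2<d(\sigma_1)$. If $\sigma_1$ is the start of a period, both lie on one segment of that period or its ray. Otherwise both lie on the union of a ray, the next segment, and possibly the ray leaving that segment. In either case they are joined by rays and at most one segment, whose length is at most $2\varepsilon(1-\sigma_1)$. This gives~\eqref{eq:b}.

Lemma~\ref{lem:design} now yields a threshold scheme for delays in $[0,\gamma)$. To cover $[0,\gamma]$, use the design for $\gamma'>\gamma$ and let $\gamma'\downarrow\gamma$.
\end{proof}

The two conditions of Lemma~\ref{lem:design} explain the role of $a=2$. By~\eqref{eq:a}, the ends of the silent set must move inward at average speed $J\ge a-1$. By~\eqref{eq:b} with small $\varepsilon$, one symbol can only describe a boundary of speed about one. Our second design avoids this conflict by splitting the silent set into intervals. Each boundary moves at unit speed, and the diameter drops abruptly whenever the outermost interval vanishes.

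\begin{proposition}\label{prop:cells}
Let $a>2$, $m=2n$, $\varepsilon>0$, $L\le J$, and $\tau_j=2\varepsilon(\lambda^j-1)$. Suppose that $\tau_n\ge1$, or that
\begin{equation}\label{eq:reuse}
a(1-\tau_n)<(1-\tau_k)(1-\lambda^{-k})
\end{equation}
for some $1\le k<n$. Then some scheme with $m$ symbols ensures $|z(t)|\le\kappa$ for all $t\ge0$.
\end{proposition}
\begin{proof}
If $\tau_n>1$, carry out the construction below with $\varepsilon$ reduced so that $\tau_n=1$, keeping $J$ and $\lambda$ fixed. This only strengthens~\eqref{eq:b}. So assume $\tau_n\le1$. We use the identity
\begin{equation}\label{eq:id}
J\tau_{j-1}+2\varepsilon=(J-1)\tau_j .
\end{equation}

\emph{First stage.} Divide $[-J,J]$ into $n$ cells at the points $-J+2J\tau_j$, $1\le j<n$. Each cell owns two symbols, one for each end. The set of a symbol consists of the end segment of length $2\varepsilon$ at $\sigma=0$, and of the ray that moves into the cell from the inner end of this segment. The two rays of a cell stop when they meet. These sets satisfy~\eqref{eq:b}.

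By~\eqref{eq:id}, cell $j<n$ has length $2\tau_j+4\varepsilon$, so its rays meet at $\tau_j$. The rays of cell $n$ start at distance $2(J-(J-1)\tau_n)\ge2$. For $\tau_{j-1}<\sigma\le\tau_j$ with $j\le n$, only cells $j,\dots,n$ contribute to $U(\sigma)$. Hence
\begin{align*}
\diam U(\sigma)&\le2J-2J\tau_{j-1}-4\varepsilon-2\sigma\\
&=2J-2(J-1)\tau_j-2\sigma\le2J(1-\sigma).
\end{align*}
Thus \eqref{eq:a} holds for $\sigma\le\tau_n$. If $\tau_n=1$, Lemma~\ref{lem:design} applies.

\emph{Second stage.} If $\tau_n<1$, we reuse the symbols of the first $k$ cells. Define $\sigma_*$ and $b_0,\dots,b_k$ by
\[
1-\sigma_*=\frac{1-\tau_n}{1-\lambda^{-k}},\qquad b_i=\lambda^{i-k}(1-\sigma_*).
\]
Then $\sigma_*+b_0=\tau_n$, and \eqref{eq:reuse} says that $\sigma_*>d(\tau_k)$. Moreover,
\begin{equation}\label{eq:sum}
\sum_{l=i}^kb_l=Jb_k-(J-1)b_i .
\end{equation}
For $i=0$ this equals $J-(J-1)\tau_n-\sigma_*$, which is half the distance between the rays of cell $n$ at $\sigma_*$.

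At $\sigma_*$, split the interval between these rays into consecutive intervals of half-lengths $b_0,\dots,b_k$. From each of the $k$ splitting points start two rays, one in each direction, and again stop rays when they meet. Give the $2k$ new rays the $2k$ symbols of the first $k$ cells. These symbols were last used no later than $\tau_k$, and $\sigma_*>d(\tau_k)$, so \eqref{eq:b} still holds.

The new rays can only shrink $U$, so it remains to check \eqref{eq:a} for $\sigma>\tau_n$. Let $v=\sigma-\sigma_*\in(b_{i-1},b_i]$. Only the new intervals $i,\dots,k$ survive, and \eqref{eq:sum} gives
\[
\tfrac12\diam U(\sigma)\le Jb_k-(J-1)b_i-v\le J(b_k-v).
\]
Since $b_k-v=1-\sigma$, Lemma~\ref{lem:design} applies.
\end{proof}

\section{Necessary Conditions and Optimality}

Fix an arbitrary scheme with ultimate bound $\kappa$ and horizon $T_0$, and define $J$ and $\varepsilon$ by~\eqref{eq:par}. Let $h$ be a record of $k$ packets and let $t\ge\max\{t_c^k,T_0\}$. The \emph{ready set} $R(h,t)$ is the set of values $\xi(t)$ over all runs whose first $k$ packets have record $h$ and for which $t_s^{k+1}\ge t$. By causality, such a run can be continued with any disturbance after $t$ and any subsequent delays.

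\begin{lemma}\label{lem:ready}
Every ready set has diameter at most $2J$, and some ready set contains an interval of length $2(a-1)$. In particular, $\varepsilon\ge0$.
\end{lemma}
\begin{proof}
Let $\xi_1\ge\xi_2$ belong to $R(h,t)$. Continue the two runs with $w=1$ and $w=-1$, respectively, and delay the next packet by $\gamma$. The controller cannot distinguish them before $t+\gamma$. Hence $a(\xi_1-\xi_2)+2(a-1)\le2\kappa$, which is the first claim.

Nonempty ready sets exist, since any run sends finitely many packets before $T_0$. Some continuation from such a set must transmit, for otherwise $\diam R(h,t)$ would grow without bound in $t$. Delay this packet by $\gamma$ and vary the disturbance while it is in flight. The states at reception fill an interval of length $2(a-1)$ in a ready set.
\end{proof}

Both converses use the following construction. Take $X\subset R(h,t_0)$, use the coordinates~\eqref{eq:coord}, and fix one run leading to each point of $X$. Every path from $X$ then determines the time and symbol of the next packet, if there is one. Let $C_i$ be the set of points $(\sigma,y)$ at which symbol $i$ is sent. Up to the change of coordinates, we have two facts.

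\begin{itemize}
\item[(F1)] The values at $\sigma$ of the paths that have not transmitted before $\sigma$ lie in one ready set.
\item[(F2)] Fix $i$ and $\sigma_1$, and let $d=d(\sigma_1)$. The intervals with center $y$ and radius $d-\sigma$, for $(\sigma,y)\in C_i$ and $\sigma_1\le\sigma\le d$, all lie in one ready set at time $d$.
\end{itemize}
The first is the definition of a ready set. The second holds because all these packets can be delivered at $d$, with arbitrary disturbance in the meantime.

\begin{theorem}\label{thm:th}
For every $m\ge2$ we have $\kappa^*(m)\ge a^2-1$. If $a\le2$, then $\kappa^*(m)=\kth(m)=a^2-1$. If $2<a<m+1$, then
\[
\kth(m)=a^2-1+\frac{a(a-1)(a-2)}{m+1-a}.
\]
If $a\ge m+1$, then $\kth(m)=\infty$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ready} and Proposition~\ref{prop:th}, it suffices to show that a threshold scheme requires $a<m+1$ and a value of $J$ no smaller than~\eqref{eq:Jth}. Let $2V$ be the supremum of the outer measures of its ready sets, so that $a-1\le V\le J$. Let $X$ be a nonempty ready set and let $\eta>0$.

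For a path $y$ from $X$, let $T(y)$ be the minimum of $s$ and its transmission time. If $y$ lies between paths $y'$ and $y''$ on $[0,s]$, the threshold property gives $T(y)\ge\min\{T(y'),T(y'')\}$. Choose a path $\bar y$ with $T(\bar y)\ge\sup T-\eta$.

Call $v\in X$ \emph{upper} if $v>\bar y(s)+s$, and put $y_v(\sigma)=v-\sigma$. Call it \emph{lower} if $v<\bar y(s)-s$, and put $y_v(\sigma)=v+\sigma$. The other points of $X$ have outer measure at most $2s$. The paths $y_v$ do not cross $\bar y$ on $[0,s]$, so for upper points $v>v'$,
\begin{equation}\label{eq:mono}
T(y_v)\le T(y_{v'})+\eta ,
\end{equation}
and symmetrically for lower points. The map $v\mapsto y_v(s)$ translates the upper and lower points into disjoint half-lines, so it preserves outer measure.

Let $E_0$ consist of the upper and lower points with $T(y_v)=s$. By (F1), $|E_0|\le2V/a$. Let $E_i$ consist of those for which $y_v$ sends symbol $i$ before $s$, and suppose $E_i\neq\emptyset$. Put $\sigma_1=\inf_{v\in E_i}T(y_v)$ and $d=d(\sigma_1)\ge s$. By symmetry, assume that the infimum is approached along upper points, and let $v^*=\sup E_i$. By~\eqref{eq:mono}, some upper $v\in E_i$ has $v\ge v^*-\eta$ and $T(y_v)\le\sigma_1+2\eta$.

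The ready set in (F2) contains the points $y_{v'}(s)-(d-s)$ for $v'\in E_i$. They have outer measure $|E_i|$ and are at most $v^*-d$. It also contains the interval $[v-d,\ v+d-2T(y_v)]$, whose part above $v^*-d$ has length at least $2(d-\sigma_1)-5\eta$. Therefore
\begin{align*}
|E_i|&\le2V(1-d)-2(d-\sigma_1)+5\eta\\
&=2(1-\sigma_1)(V/a-s)+5\eta\le2(V/a-s)+5\eta .
\end{align*}
Sum these bounds, let $\eta\downarrow0$, and take the supremum over $X$. This gives $V\le s+V/a+m(V/a-s)$, that is,
\[
(a-1)(m-1)\le(m+1-a)V .
\]
The left side is positive and $V\le J$, which completes the proof.
\end{proof}

For general schemes, we will show that each symbol is sent near a $1$-Lipschitz curve. The next lemma limits how long $m$ such curves can keep the silent set small.

\begin{lemma}\label{lem:geo}
Let $m\ge2$, $J>1$, $0<H\le J$, $\delta\ge0$, and $0\le\bar\sigma<1$. Let $C_1,\dots,C_m\subset[0,\bar\sigma]\times\real$ be such that any two points of the same $C_i$ satisfy
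\begin{equation}\label{eq:tube}
|y_1-y_2|\le|\sigma_1-\sigma_2|+2\delta .
\end{equation}
Define $U(\sigma)$ as before, but with paths starting in $[-H,H]$. If \eqref{eq:a} holds on $[0,\bar\sigma]$, then, with $\lambda=J/(J-1)$,
\begin{equation}\label{eq:geo}
\bar\sigma+2\delta\le\lambda^{m/2}\,(2\delta+1-H/J).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: curves and gaps.} Following McShane's extension formula~\cite{McS}, put
\[
f_i(\sigma)=\inf_{(\sigma',y')\in C_i}\big(y'+\delta+|\sigma-\sigma'|\big),
\]
or $f_i=0$ if $C_i$ is empty. This function is $1$-Lipschitz, and \eqref{eq:tube} gives $|y-f_i(\sigma)|\le\delta$ on $C_i$. Let $f_{m+1}=-f_0=H+\delta+\sigma$. Truncate the $f_i$ to $[f_0,f_{m+1}]$ and sort them pointwise, so that $f_0\le f_1\le\dots\le f_{m+1}$. They remain $1$-Lipschitz. Every point of $\bigcup_iC_i$ reachable from $[-H,H]$ is still within $\delta$ of one of them.

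For $0\le j\le m$, \emph{gap} $j$ lies between $f_j+\delta$ and $f_{j+1}-\delta$. Its closing time $\theta_j$ is the first $\sigma\in[0,\bar\sigma]$ at which $f_{j+1}-f_j\le2\delta$, or $\infty$ if there is none. If $\theta_j>\sigma$, then for small $\eta>0$ the paths $f_j+\delta+\eta$ and $f_{j+1}-\delta-\eta$ start in $[-H,H]$ and avoid every $C_i$ up to $\sigma$. Consequently, if $p\le q$ and $\theta_p,\theta_q>\sigma$,
\begin{equation}\label{eq:hull}
f_{q+1}(\sigma)-f_p(\sigma)-2\delta\le2J(1-\sigma).
\end{equation}

The widths of gaps $0$ and $m$ are nondecreasing, so $\theta_0,\theta_m\in\{0,\infty\}$. Choose an index $c$ maximizing $\theta_c$. Up to reflection, there are two cases. In Case~1, $\theta_0=\theta_m=0$, and we take $0<c<m$. In Case~2, $\theta_0=\infty$, and we take $c=0$.

\emph{Step 2: blocks.} Scan the gaps $0,\dots,c-1$ from left to right. If the current gap $j$ has $\theta_j>\theta_{j+1}$, form the block $\{j,j+1\}$ with weight $2\theta_j+4\delta$. Here $j+1\ne c$, by maximality of $\theta_c$. Otherwise form the block $\{j\}$ with weight $2\delta$. Continue from the next unused gap. Partition the gaps $m,\dots,c+1$ in the mirror-image way.

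A block is \emph{passed} at $\sigma$ if its gaps, and all gaps farther out on its side, have closing times at most $\sigma$. Let $p,\dots,q$ be the gaps not in passed blocks. The outer gap of a two-gap block closes last, so $\theta_p,\theta_q>\sigma$ whenever $\sigma<\theta_c$.

The functions $\ell_j(\sigma)=f_j(\sigma)+\delta+H-\sigma$ are nonincreasing and $2$-Lipschitz. If $p=0$, then $\ell_p(\sigma)=-2\sigma$. If $p\ge1$, then $\theta_0=0$ and $\ell_0(\theta_0)=0$. Also $\ell_{j+1}(\theta_j)\le\ell_j(\theta_j)+2\delta$ for $j<p$. Chaining these inequalities gives
\[
\ell_p(\sigma)\le\ell_p(\theta_{p-1})\le2\delta p+2\sum_{j=0}^{p-2}(\theta_j-\theta_{j+1})_+ .
\]
A block $\{j\}$ contributes nothing to the sum. A block $\{j,j+1\}$ contributes at most $(\theta_j-\theta_{j+1})+\theta_{j+1}=\theta_j$. So $\ell_p(\sigma)$ is at most the weight of the passed left blocks. Likewise, $\ell'=H-\sigma+\delta-f_{q+1}(\sigma)$ is at most the weight of the passed right blocks. Finally,
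\begin{equation}\label{eq:width}
f_{q+1}(\sigma)-f_p(\sigma)-2\delta=2H-2\sigma-\ell_p(\sigma)-\ell' .
\end{equation}

\emph{Step 3: the passed weight must be large.} Let $W_0=2(J-H)+4\delta J$. Let $W(\sigma)$ be $W_0$ plus the weight of the blocks passed at $\sigma$, not counting the blocks $\{0\}$ and $\{m\}$ in Case~1. Put $K=J-1$ in Case~1 and $K=J$ in Case~2. We claim that
\begin{equation}\label{eq:W}
2K(\sigma+2\delta)\le W(\sigma),\qquad0\le\sigma\le\bar\sigma .
\end{equation}
The right side of \eqref{eq:width} is at least $2H-2\sigma-4\delta-(W-W_0)$ in Case~1, and at least $2H-(W-W_0)$ in Case~2. For $\sigma<\theta_c$, comparison with \eqref{eq:hull} gives~\eqref{eq:W}.

It remains to treat $\theta_c\le\sigma\le\bar\sigma$, which occurs only in Case~1. At $\theta_c$ all blocks are passed, $p=q=c$, and the left side of \eqref{eq:width} is nonpositive. Hence
\[
W(\sigma)\ge2J-2\theta_c+4\delta(J-1)\ge2(J-1)(1+2\delta),
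\]
which implies~\eqref{eq:W}.

\emph{Step 4: the passed weight grows slowly.} Starting from $W_0$, add the blocks counted in $W(\bar\sigma)$ in the order in which they are passed, breaking ties arbitrarily. Let $W'$ be the total just before a block is added.

A one-gap block has weight $2\delta\le W'/(2J)$, and $1+1/(2J)\le\sqrt\lambda$. A two-gap block of weight $2\theta+4\delta$ is passed at a time $\sigma'\ge\theta>0$. For $\sigma<\sigma'$ we have $W(\sigma)\le W'$. Letting $\sigma\uparrow\sigma'$ in \eqref{eq:W} shows that its weight is at most $W'/(J-1)=(\lambda-1)W'$.

Thus the total grows by a factor of at most $\sqrt\lambda$ per gap. At most $m-2$ gaps are counted in Case~1, and at most $m$ in Case~2. Since $(J-1)\lambda=J$, in both cases \eqref{eq:W} gives $2J(\bar\sigma+2\delta)\le\lambda^{m/2}W_0$. This is~\eqref{eq:geo}.
\end{proof}

We can now prove the main result, which shows that the design of Proposition~\ref{prop:cells} is asymptotically optimal.

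\begin{theorem}\label{thm:main}
Let $a>2$ and $\rho=(a-2)/(a-1)$. For every $m\ge2$,
\begin{equation}\label{eq:lower}
\kappa^*(m)-(a^2-1)\ge\frac{a(a-1)\rho^{m/2}}{2+\rho^{m/2}} .
\end{equation}
Moreover, if $a>2$ and even $m\ge4$ vary in any way such that $\rho^{m/2}\to0$, then
\begin{equation}\label{eq:asym}
\kappa^*(m)-(a^2-1)=(1+o(1))\,\frac{a(a-1)}2\,\rho^{m/2}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Lower bound.} By~\eqref{eq:par}, we must show that every scheme has $s-\varepsilon\le2\varepsilon\rho^{-m/2}$. We may assume $\varepsilon<s$. Let $\bar H$ be the supremum of the half-lengths of intervals contained in ready sets, and let $\delta=\bar H/a-s$. By Lemma~\ref{lem:ready}, $0\le\delta\le\varepsilon$. For $0<H<\bar H$, take a closed interval $X$ of half-length $H$ in a ready set, centered at $\xi_0$, and form the sets $C_i$.

Take two points of $C_i$ with $\sigma_1\le\sigma_2\le s$. Put $d=d(\sigma_1)\ge s$ and $e=|y_1-y_2|-(\sigma_2-\sigma_1)$. The union of their two intervals in (F2) has diameter at least
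\[
|y_1-y_2|+2d-\sigma_1-\sigma_2=e+2s(1-\sigma_1).
\]
By Lemma~\ref{lem:ready}, this is at most $2J(1-\sigma_1)/a$, so
\begin{equation}\label{eq:e}
e\le2\varepsilon .
\end{equation}
If in addition $\sigma_2\le s-\varepsilon$, then $e\le2(d-\sigma_2)$, which means that the two intervals intersect. Their union is then an interval, so $J$ can be replaced by $\bar H$ above, and $e\le2\delta$.

Restrict the $C_i$ to $\sigma\le\bar\sigma=s-\varepsilon$. They satisfy~\eqref{eq:tube}. A path that avoids them before $\sigma\le\bar\sigma$ has not transmitted before $\sigma$, so (F1) gives~\eqref{eq:a}. Apply Lemma~\ref{lem:geo} and let $H\uparrow\bar H$. Since $J\ge a-1\ge a/2$, we have $1-\bar H/J=a(\varepsilon-\delta)/J\le2(\varepsilon-\delta)$. Therefore
\[
s-\varepsilon\le2\varepsilon\lambda^{m/2}\le2\varepsilon\rho^{-m/2}.
\]

\emph{Upper bound.} Let $n=m/2\ge2$ and $r=\rho^n\to0$. Fix $\eta\in(0,1)$ and take $\varepsilon=(1+\eta)sr/2$. Then
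\[
0\le\frac1\lambda-\rho=\frac{a\varepsilon}{(a-1)J}\le(1-\rho)r .
\]
Using $n(1-\rho)\le\ln(1/r)$ and $\rho^{n-1}\le\sqrt r$, we obtain
\[
1\le(\lambda\rho)^{-n}\le\exp\big(\sqrt r\,\ln(1/r)\big)\to1 .
\]
Hence $\lambda^{-n}\to0$ and $\tau_n=(1+\eta)s(1-o(1))$.

If $\tau_n\ge1$, Proposition~\ref{prop:cells} applies. Otherwise take $k=\lfloor n/2\rfloor$. For small $r$,
\[
a(1-\tau_n)\le a-(a-1)(1+\eta/2)\le1-\eta/2 .
\]
On the other hand, $\lambda^{-k}\le\lambda^{-n/3}\to0$ and $\tau_k\le\lambda^{k-n}\tau_n\le\lambda^{-n/2}\to0$. So \eqref{eq:reuse} holds for small $r$, and Proposition~\ref{prop:cells} applies again. The excess achieved is $a^2\varepsilon=(1+\eta)a(a-1)r/2$. Since $\eta$ is arbitrary, this and \eqref{eq:lower} give~\eqref{eq:asym}.
\end{proof}

Theorem~\ref{thm:main} also describes the transition at $a=2$. For fixed $g\ge2$ and $a\downarrow2$, the optimal excess is asymptotic to $(a-2)^{2^{g-1}}$, so each additional bit doubles the exponent. With thresholds, the excess is of order $a-2$ for every $g$.

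Our last result is not asymptotic. It concerns the guarantee of~\cite{source,journal}, which starts from an error as large as $J$ and holds at all times.

\begin{theorem}\label{thm:alph}
Let $a>2$, $J>a-1$, and $L=J$. Let $m^*\ge2$ be the least alphabet size for which some scheme ensures $|z(t)|\le aJ+a-1$ for all $t\ge0$. Then
\[
N\le m^*<N+4,\qquad N=\frac{2\ln\big(1+s/(2\varepsilon)\big)}{\ln\lambda}.
\]
\end{theorem}
\begin{proof}
Here $T_0=0$, and $X=[-J,J]$ is a ready set. The derivation of \eqref{eq:e} shows that Lemma~\ref{lem:geo} applies with $H=J$, $\delta=\varepsilon$, and $\bar\sigma=s$. It gives $s+2\varepsilon\le2\varepsilon\lambda^{m/2}$, that is, $m\ge N$.

Conversely, $(2\varepsilon+1)/(2\varepsilon+s)=1+1/(J+a\varepsilon)<\lambda$. So $n=\lceil N/2\rceil+1$ satisfies $\lambda^n\ge1+1/(2\varepsilon)$, which is $\tau_n\ge1$. By Proposition~\ref{prop:cells}, $m^*\le2n<N+4$.
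\end{proof}

\section{Numerical Example}

The unstable mode of the inverted pendulum in~\cite{source} has $A=5.5651$. For this mode, one bit attains the floor for all delay bounds up to $(\ln2)/A\approx0.125$ seconds. Now take $\gamma=(\ln3)/A\approx0.197$ seconds, so that $a=3$ and $\kappa_\infty=8M/A$. The table lists the excess over $\kappa_\infty$ in units of $M/A$.

\begin{center}
\begin{tabular}{c|c|c|c}
 & thresholds & \multicolumn{2}{c}{all schemes}\\
$g$ & exact & lower bound & upper bound\\ \hline
3 & $1$ & $0.18$ & $0.40$\\
4 & $3/7$ & $0.011$ & $0.019$\\
5 & $1/5$ & $4.5\cdot10^{-5}$ & $6.9\cdot10^{-5}$
\end{tabular}
\end{center}

The threshold values come from Theorem~\ref{thm:th}, and the lower bounds from~\eqref{eq:lower}. The upper bounds use only the condition $\tau_n\ge1$ of Proposition~\ref{prop:cells}, with $\varepsilon=0.044$, $0.00202$, and $7.64\cdot10^{-6}$. A threshold scheme needs $17$ bits per packet to match the guarantee obtained here with $5$.

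\section{Conclusions}

For a disturbed scalar plant with acknowledged packets, thresholds give the best worst-case accuracy when $A\gamma\le\ln2$. Beyond this delay they approach the error floor exponentially in the packet size, while the best triggers approach it doubly exponentially. Our designs rely on synchronized clocks and known values of $A$, $M$, and $\gamma$, and they economize on the size of the packets rather than on their frequency. The exact value of $\kappa^*(m)$ at finite $m$ for $A\gamma>\ln2$ remains open, as do the corresponding questions for vector plants and for channels without acknowledgments.

\end{document}
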